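\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\D}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\codim}{codim}

\title{The Price of Linear Constraints for Regularized Sample Average Approximation Under Low-Rankness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For stochastic programs over $p$-by-$p$ positive semidefinite matrices with a low-rank solution, Liu, Hernandez and Lee showed that a regularized sample average approximation (RSAA) needs a sample size almost linear in $p$. They left constrained problems open. This paper determines what $m$ linear constraints cost when the objective is smooth and its noise is sub-exponential at feasible points. The governing quantity is
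\[
r=\min\{p,\ \sqrt m,\ \eta^{-1}\sqrt{1+m/p},\ \eta^{-2}\},
\]
where $\eta$ is a relative Slater margin for positive semidefinite constraint matrices, and $\eta=0$ for general constraints. If the solution is only close to rank $s$, however close, every estimator needs order $(s+r)p/\epsilon^2$ samples in the worst case to reach a suboptimality gap $\epsilon$. If the rank is exactly one and $r\ge8$, all warm-started stationary points of the RSAA, including its global minimizers, can still need order $rp/\epsilon^2$ samples. This holds for every penalty level and every concavity below any prescribed bound. Conversely, if the solution is within an inverse polynomial distance of rank $s$, a global minimizer of a suitably tuned RSAA needs at most $(s+r)p/\epsilon^2+\bar rp/\epsilon$ samples up to logarithmic factors, where $\bar r=\min\{p,\sqrt m,\eta^{-2}\}$. The quantity $\bar r$ is the classical rank-reduction bound for semidefinite programs, and $r$ can be as small as its square root.
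\end{abstract}

\section{Introduction}

The classical theory of the sample average approximation (SAA) asks for a number of scenarios proportional to the number of decision variables, whatever the feasible set may be \cite{SDR}. For a $p$-by-$p$ matrix variable this number is of order $p^2$. Building on work for sparse vectors \cite{LWYLY}, Liu, Hernandez and Lee \cite{LHL} reduced it to almost order $p$ when the solution has low rank. Their feasible set is the positive semidefinite cone, and they name linear and nonlinear constraints as a subject for future work. We show how far such an extension can go.

Let $\mathcal S_p$ be the cone of $p$-by-$p$ positive semidefinite matrices and let $\mathcal B=\{X:0\preceq X\preceq RI\}$. For symmetric matrices $A_1,\dots,A_m$, consider the stochastic program (SP)
\begin{equation}\label{sp}
X^*\in\arg\min_{X\in\X}\ \F(X):=\E f(X,Z),\qquad
\X=\{X\in\mathcal B:\ l_i\le\ip{A_i}{X}\le u_i,\ i\le m\}.
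\end{equation}
The bound $X\preceq RI$ is a hypothesis on the solutions in \cite{LHL}. We include it in the feasible set. Given i.i.d.\ scenarios $Z_1,\dots,Z_n$, put $\mathcal F_n(X)=\frac1n\sum_i f(X,Z_i)$. The regularized SAA (RSAA) minimizes over $\X$ the function
\begin{equation}\label{rsaa}
\mathcal F_{n,\lambda}(X)=\mathcal F_n(X)+\tr P_\lambda(X),\qquad
P_\lambda(x)=\int_0^x\frac{[a\lambda-t]_+}{a}\,dt,
\end{equation}
where $P_\lambda$ is the minimax concave penalty \cite{Zhang}, applied to the eigenvalues. A minimizer $X^{\ell_1}_\lambda$ of $\mathcal F_n(X)+\lambda\|X\|_*$ over $\X$ serves as a warm start. Without linear constraints, \cite{LHL} treats stationary points that satisfy a second-order condition and
\begin{equation}\label{warm}
\mathcal F_{n,\lambda}(X)\le\mathcal F_{n,\lambda}(X^{\ell_1}_\lambda).
\end{equation}
If $X^*$ has rank $s$, such points have a gap $\F(X)-\F(X^*)$ of order at most $(s^2p/n)^{1/3}$, up to logarithms. The Lipschitz constant of the cost enters only through those logarithms.

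We assume, as in \cite{SDR}, that the noise has light tails at feasible points. The effect of the constraints is then described by
\begin{equation}\label{r}
r=\min\Big\{p,\ \sqrt m,\ \frac{\sqrt{1+m/p}}{\eta},\ \frac1{\eta^2}\Big\},
\qquad
\bar r=\min\Big\{p,\ \sqrt m,\ \frac1{\eta^2}\Big\},
\end{equation}
where $\eta\in[0,1]$ is the margin of Definition \ref{margin} and $1/0=\infty$. There are three results.
\begin{enumerate}
\item If $X^*$ may differ from a rank-$s$ matrix by any positive amount, no estimator has a worst-case gap below order $\sqrt{(s+r)p/n}$. One convex quadratic constraint raises this to $p/\sqrt n$, the rate of the plain SAA.
\item Exact low rank does not rescue the RSAA. For $r\ge8$ and any $a_0>0$, there is one instance with a rank-one solution on which every stationary point satisfying \eqref{warm} has a gap of order at least $\sqrt{rp/n}$, for all $\lambda>0$ and $a\ge a_0$.
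\item If $X^*$ is within an inverse polynomial distance of rank $s$, a global minimizer of a suitably tuned RSAA attains $\sqrt{(s+r)p/n}+\bar rp/n$, up to logarithms. The lower bound is therefore sharp once the first term dominates.
\end{enumerate}

The closest earlier results concern rank reduction. Barvinok \cite{Barvinok} and Pataki \cite{Pataki} showed that $m$ linear constraints can be met exactly at rank $\sqrt{2m}$. Gaussian rounding meets positive semidefinite constraints to relative accuracy $\eta$ at rank $O(\eta^{-2}\ln m)$ \cite{NRT,SYZ}. Combined with the covering argument of \cite{LHL}, these facts suggest that the price should be $\bar r$. It is in general smaller. For $m=p$ and $\eta=p^{-1/4}$, the coefficient $rp$ has order $p^{5/4}$, whereas $\bar rp=p^{3/2}$.

Dimension-dependent lower bounds for the plain SAA appear in \cite{GJN,Feldman}, and \cite{YY} studies local minimax risk in linear stochastic optimization. The upper bounds of \cite{OT,LT} allow constraints, but involve chaining functionals or gradient noise, which may grow with the dimension. For sparse regression, \cite{ZWJ} constructs bad local optima of separable penalties. To our knowledge, none of these works gives the dependence of a low-rank problem on the number or the margin of its constraints.

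Section \ref{results} states the assumptions and results, Section \ref{overview} outlines the arguments, and Section \ref{conclusions} concludes. The appendix contains the proofs.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\Pi_E$ is the orthogonal projection onto a subspace $E$. We set $\|\xi\|_{\psi_1}=\inf\{t>0:\E e^{|\xi|/t}\le2\}$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\section{Sample complexity under low-rankness and linear constraints}\label{results}

\subsection{Assumptions}

\begin{assumption}\label{a1}
Some solution of \eqref{sp} satisfies $\sum_{j>s}\sigma_j(X^*)\le\tau$, where $1\le s\le p$ and $0\le\tau\le R$.
\end{assumption}
\begin{assumption}\label{a2}
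For almost every $z$, the gradient of $f(\cdot,z)$ is $L$-Lipschitz on $\mathcal S_p$ in the Frobenius norm.
\end{assumption}
\begin{assumption}\label{a3}
For every $X\in\X$, $\|f(X,Z)-\F(X)\|_{\psi_1}\le K$.
\end{assumption}
\begin{assumption}\label{a4}
For almost every $z$, the function $f(\cdot,z)$ is $\mathcal C(z)$-Lipschitz on $\mathcal S_p$ in the Frobenius norm, and $\|\mathcal C(Z)\|_{\psi_1}\le M$.
\end{assumption}

\begin{remark}
These correspond to the four assumptions of \cite{LHL}, where $\tau=0$. Smoothness is imposed there on derivatives with respect to eigenvalues. We impose it on the whole gradient, since feasible moves may have to rotate eigenvectors. Convexity is not assumed. All our lower bounds use affine costs, so they hold for every $L>0$.
\end{remark}

\subsection{The margin and the stationarity condition}

\begin{definition}\label{margin}
The constraints have \emph{margin} $\eta\in(0,1]$ if $A_i\succeq0$ and $u_i\le1$ for all $i$, and some $X^\circ$ with $0\preceq X^\circ\preceq RI/2$ satisfies
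\[
l_i+\eta\le\ip{A_i}{X^\circ}\le u_i-\eta\qquad(i\le m).
\]
Every feasible system, including one with equalities or indefinite $A_i$, has margin $0$.
\end{definition}

The condition $u_i\le1$ only fixes the scale of each constraint. Packing constraints $\ip{A_i}{X}\le1$ with $A_i\succeq0$ have margin $1$: take $l_i=-1$ and $X^\circ=0$.

\begin{definition}
A matrix $X\in\X$ is a \emph{stationary point} of \eqref{rsaa} if $\ip{\nabla\mathcal F_n(X)+P_\lambda'(X)}{X'-X}\ge0$ for all $X'\in\X$.
\end{definition}

Every local minimizer is stationary. Lower bounds for stationary points remain valid under any additional second-order requirement.

\subsection{Main results}

\begin{theorem}\label{minimax}
Let $1\le s\le p/2$, $m,n\ge1$, $\eta\in[0,1]$ and $0<\tau\le R$. There are a set $\X$ with at most $m$ constraints and margin $\eta$, and a cost linear in $X$, with the following property. For every estimator $\hat X\in\X$, some Gaussian law of $Z$ satisfies Assumptions \ref{a1}--\ref{a4} with $M\le CKp^2/\tau$ and gives
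\[
\E\,\F(\hat X)-\F(X^*)\ge cK\sqrt{\frac{(s+r)p}{n}}.
\]
If the linear constraints are replaced by the single constraint $\|X\|_F^2\le\tau^2/p$, the same holds with $p$ in place of $s+r$.
\end{theorem}

\begin{theorem}\label{exact}
Let $r\ge8$, $n\ge1$ and $a_0>0$. There is an instance with at most $m$ constraints, margin $\eta$, an affine cost and Gaussian $Z$ that satisfies Assumptions \ref{a1}--\ref{a4} with
\[
s=1,\qquad\tau=0,\qquad \frac{MR}{K}\le Cp^3\Big(1+\frac{\sqrt nR^2}{a_0K}\Big),
\]
and for which the following holds with probability at least $1-2e^{-cp}$. Simultaneously for all $\lambda>0$ and $a\ge a_0$, every stationary point $X$ satisfying \eqref{warm} has
\[
\F(X)-\F(X^*)\ge cK\sqrt{\frac{rp}{n}}.
\]
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item Theorem \ref{exact} covers global minimizers and any data-driven choice of $\lambda$. The value $a=1/(2L)$ used in \cite{LHL} is covered by $a_0=1/(2L)$.
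\item The instances have polynomially large Lipschitz constants. They exclude better bounds of the kind proved in \cite{LHL}, in which $M$ appears only logarithmically.
\item Theorem \ref{minimax} needs $\tau>0$. For $\tau=0$, minimizing $\mathcal F_n$ over the feasible matrices of rank at most $s$ avoids the term $r$, by \eqref{rankdev} below.
\end{enumerate}
\end{remark}

For the upper bounds, fix a sufficiently large universal constant $C_1$ and put
\[
\Delta=\ln\big(3npm(1+MR/K)\big),\qquad v=C_1\Delta^{C_1}\frac pn,\qquad
\beta=\frac{\min\{R,K/(LR)\}}{16np^2}.
\]

\begin{theorem}\label{upper}
Suppose that Assumptions \ref{a2}--\ref{a4} hold and that the $m\ge1$ constraints have margin $\eta$. Let $a\le1/(2L)$, $a\lambda\le R$ and $a\lambda^2\ge4Kv$. If $\eta>0$, suppose also that $a\lambda\le\beta$. Then, with probability at least $1-e^{-p\Delta}$, all $X\in\X$ and $\Gamma\ge0$ with $\mathcal F_{n,\lambda}(X)\le\mathcal F_n(X^*)+\Gamma$ satisfy
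\[
\F(X)-\F(X^*)\le\Gamma+\frac{K^2v}{a\lambda^2}+2K\sqrt{rv}+2K\bar rv.
\]
\end{theorem}

Taking $\eta=0$ extends the guarantee of \cite{LHL} to arbitrary linear constraints. No stationarity is needed.

\begin{corollary}\label{cor1}
Suppose that Assumptions \ref{a1}--\ref{a4} hold, $K\le LR^2$ and $v\le K/(512LR^2s^2)$. Let $a=1/(2L)$ and $\lambda=(K^2Lv/(sR))^{1/3}$. With probability at least $1-e^{-p\Delta}$, every $X\in\X$ satisfying \eqref{warm} has
\[
\F(X)-\F(X^*)\le4(K^2LR^2s^2v)^{1/3}+2K(\sqrt m\,v)^{1/2}+2K\sqrt m\,v.
\]
\end{corollary}

\begin{corollary}\label{cor2}
Suppose that Assumptions \ref{a1}--\ref{a4} hold with $\tau\le\beta$, that the margin is $\eta$, and that $sv\le1$. Choose $a$ and $\lambda$ so that $a\lambda=\beta$ and $a\lambda^2=4K\sqrt{v/s}$. Then a global minimizer $X$ of \eqref{rsaa} satisfies
\[
\F(X)-\F(X^*)\le CK\big(\sqrt{(s+r)v}+\bar rv\big),
\]
both with probability at least $1-e^{-p\Delta}$ and in expectation.
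\end{corollary}

\begin{remark}
Take $\tau=\beta$ and $M=CKp^2/\tau$, so that $\Delta$ is logarithmic in $n$, $p$, $m$ and $1+LR^2/K$. Suppose that $s\le p/2$, $sv\le1$ and $n\ge p\bar r^2/(s+r)$. Theorem \ref{minimax} and Corollary \ref{cor2} then identify the minimax gap as $K\sqrt{(s+r)p/n}$, up to a power of $\Delta$. In particular:
\begin{enumerate}
\item Constraints with a constant margin, such as packing constraints, cost only logarithmic factors.
\item General constraints cost $r=\min\{p,\sqrt m\}$. Thus $p$ equalities can force a sample size of order $p^{3/2}$.
\item For $m\le p$, the cost has order $\min\{\sqrt m,1/\eta\}$. It reaches order $1/\eta^2$ only when $m$ is at least of order $p/\eta^2$, or when $\eta$ is of constant order.
\end{enumerate}
\end{remark}

\begin{remark}
It matters that Assumption \ref{a3} concerns feasible points only. If it holds on all of $\mathcal B$, then \eqref{goal} below holds on $\mathcal B$ with $r=\bar r=1$, and hence on every subset of $\mathcal B$. Under that stronger hypothesis, constraints of any kind are free.
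\end{remark}

\section{Proof Overview and Techniques}\label{overview}

\subsection{General ideas}
Without constraints, a concave penalty pushes each small eigenvalue to zero or above a threshold. Constraints can hold a block of small eigenvalues in place. The penalty hardly sees this block, but the cost can depend on it strongly. Since the cost is nearly affine on the block, the problem becomes geometric: how large can the Gaussian width of a spectrahedron be in a Euclidean metric in which its diameter is one? Propositions \ref{example} and \ref{width} show that the squared width is $pr$ in the worst case, up to logarithms.

\subsection{Proof Roadmap}
\begin{description}
\item[Step 1. A wide feasible set.] We constrain one $k$-by-$k$ block, and many smaller blocks, to be near a multiple of the identity. An off-diagonal block then has width comparable to that of a Euclidean ball whose dimension is of order $kp$.
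\item[Step 2. The lower bounds.] A Gaussian prior gives Theorem \ref{minimax}. In Theorem \ref{exact}, a small penalty allows overfitting on the wide set, and a large penalty removes the leading eigenvalue of the solution.
\item[Step 3. The width bound.] We change coordinates so that the mean maximizer of the Gaussian process is at most $2I$, and test the noise on products $UV^\top$. The factor $U$ is made feasible using the margin. The factor $V$ is drawn from a subspace where the constraints have low leverage, so its violation can be corrected. Thus only one factor pays for the margin. Flattening leverage scores by changing a few directions is a familiar idea \cite{CLMMPS}, as is discarding a few noise directions before applying matrix concentration \cite{BJM}.
\item[Step 4. The upper bound.] We cover the large eigenvalues as in \cite{LHL} and apply chaining to the rest. Step 3 controls the Gaussian term of Bernstein's inequality, and rank reduction controls the exponential term.
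\end{description}

\section{Conclusions}\label{conclusions}
When light tails are assumed on the feasible set, the almost linear sample complexity of the RSAA does not extend to general linear constraints. For nearly low-rank solutions and small target gaps, the worst-case coefficient of $\epsilon^{-2}$ is $(s+r)p$, up to logarithms. We have not shown that the secondary term $\bar rp/\epsilon$ is necessary, and Corollary \ref{cor2} concerns global minimizers. It also remains open whether a polynomial-time method can use exact low rank to beat $p\sqrt m$.

\appendix
\section{Technical proofs}

\subsection{Proof of Theorem \ref{minimax}}
We apply Lemma \ref{bayes} to three sets. In each case $N\le p^2$ and the map $\mathcal V$ is $(2p/\tau)$-Lipschitz, which gives $M\le CKp^2/\tau$.

First let $\X=\mathcal B$. Let $X_{12}$ be the upper right $s$-by-$(p-s)$ block and put $\mathcal V(X)=2X_{12}/(R\sqrt s)$. Since $\|X-RI/2\|\le R/2$, we have $\|\mathcal V(X)\|_F\le1$. The maximum of $\ip g{\mathcal V(X)}$ is $\|g\|_*/\sqrt s$, and it is attained at rank at most $s$. By Lemma \ref{gauss}(a), we may take $\alpha=1/\sqrt3$ and $N=s(p-s)$. This proves the first assertion if $r<8$ or $r\le s$.

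Otherwise use Proposition \ref{example} with $\gamma=\tau/(2p)$, so that $\alpha=1/6$ and $N\ge rp/32$. An optimal solution can be taken to be supported on the small block. It has trace at most $\tau$, so Assumption \ref{a1} holds.

For the quadratic constraint, let $b=\tau/\sqrt p$ and $k=\lfloor p/2\rfloor$. All feasible matrices have trace at most $\tau$. Put $\mathcal V(X)=X_{12}/b$, where $X_{12}$ is a $k$-by-$k$ off-diagonal block. The matrices
\[
\frac b{2\sqrt k}\begin{pmatrix}I&O\\O^\top&I\end{pmatrix},\qquad O\text{ orthogonal},
\]
padded with zeros, are feasible. Lemma \ref{gauss}(a) gives $\alpha=1/(2\sqrt3)$ with $N=k^2$.\qed

\subsection{Proof of Theorem \ref{exact}}
Take $k,d$ from Proposition \ref{example}, and use its feasible set with the scale $\gamma$ defined by
\[
\omega=K\sqrt{kd/n},\qquad \epsilon=\frac\omega{100},\qquad
\lambda_0=\max\Big\{\frac{16\omega}R,\,2\sqrt{\frac\omega{a_0}}\Big\},\qquad
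\gamma=\frac{\epsilon^2}{16\lambda_0^2p^2R}.
\]
Then $\gamma\le R/(2p)$ and $\gamma\le\omega/\lambda_0$. Let $Z$ be a standard Gaussian $k$-by-$d$ matrix. Put $y(X)=\tr X_{22}/(\gamma d)$, which lies in $[0,1]$ on $\X$, and define
\[
f(X,Z)=\epsilon\Big(1-\frac{2X_{00}}R+y(X)\Big)-\frac K2\ip Z{\mathcal V(X)}.
\]
On $\X$ we have $\F\ge0$, with equality at the feasible point $xx^\top$, where $x=\sqrt{R/2}\,e_0+\sqrt\gamma\,e_w$. Assumption \ref{a3} holds as in Lemma \ref{bayes}. Assumption \ref{a4} holds with $M\le CKp/\gamma$, which gives the stated bound because $\omega\ge K/\sqrt n$.

Let $g=n^{-1/2}\sum_iZ_i$. By Gaussian concentration, with probability at least $1-2e^{-cp}$,
\[
\|g\|\le3\sqrt d,\qquad \max_{X\in\X}\ip g{\mathcal V(X)}\ge\sqrt{kd}/12.
\]
Work on this event and write $\D=\F-\mathcal F_n$. An off-diagonal block of a positive semidefinite matrix satisfies $\|X_{12}\|_*^2\le\tr X_{11}\tr X_{22}$. Hence
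\begin{equation}\label{noise}
|\D(X)|\le\frac\omega2\sqrt{y(X)}\quad(X\in\X),\qquad \max_\X\D\ge\frac\omega{24}.
\end{equation}

Suppose that $\lambda\le\lambda_0$ and that $X$ is stationary. Form $X'\in\X$ by replacing the small block of $X$ with that of a maximizer of $\D$, and zeroing the entries between this block and the other coordinates. Then
\[
\|X'-X\|_*\le2\gamma p+2\sqrt{\gamma p\cdot pR}\le4p\sqrt{R\gamma}.
\]
Since $\mathcal F_n$ is affine and $\|P_\lambda'(X)\|\le\lambda$, stationarity gives $\mathcal F_n(X)\le\mathcal F_n(X')+\epsilon$. By \eqref{noise}, $\frac\omega2\sqrt{y(X)}\ge\frac\omega{24}-2\epsilon$. Thus $y(X)\ge1/625$ and $\F(X)\ge\epsilon/625$.

Suppose instead that $\lambda>\lambda_0$ and that $X$ satisfies \eqref{warm}. Using $P_\lambda(x)\le\lambda x$ and comparing the warm start with $\gamma e_we_w^\top$, we get $\mathcal F_{n,\lambda}(X)\le\epsilon+\lambda\gamma$. Since $\mathcal F_n\ge-\omega/2$ on $\X$,
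\[
\tr P_\lambda(X)\le\omega+\lambda\gamma<2\omega\lambda/\lambda_0.
\]
On the other hand,
\[
P_\lambda(R/4)\ge\frac\lambda2\min\{R/4,\,a_0\lambda_0\}\ge2\omega\lambda/\lambda_0.
\]
Therefore $X_{00}\le\sigma_1(X)<R/4$ and $\F(X)\ge\epsilon/2$. Both cases give the theorem because $kd\ge rp/32$.\qed

\subsection{Proof of Theorem \ref{upper}}
Let $\xi(X,z)=\F(X)-f(X,z)$ and $\D=\F-\mathcal F_n$. Both have $2L$-Lipschitz gradients. Put $\rho=e^{-2\Delta}$. Except with probability $2e^{-4p\Delta}$, the average of the $\mathcal C(Z_i)$ is at most $4Mp\Delta$. On that event,
\begin{equation}\label{lip}
R\rho\,\|\nabla\D\|_F\le K/n\quad\text{on }\mathcal S_p.
\end{equation}
We will show that, except with probability $e^{-p\Delta}/2$,
\begin{equation}\label{goal}
\max_{X\in\X}\{\D(X)-\tr P_\lambda(X)\}\le\frac{K^2v}{a\lambda^2}+K\sqrt{rv}+K\bar rv.
\end{equation}
Bernstein's inequality gives $-\D(X^*)\le K\sqrt v+Kv$ with the same confidence. The theorem then follows from
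\[
\F(X)-\F(X^*)\le\Gamma+\D(X)-\tr P_\lambda(X)-\D(X^*).
\]

Let $k$ be the number of eigenvalues of $X$ that are at least $a\lambda$. Then $\tr P_\lambda(X)\ge ka\lambda^2/2$, and
\[
K\sqrt{kv}+Kkv-ka\lambda^2/2\le K\sqrt{kv}-ka\lambda^2/4\le K^2v/(a\lambda^2).
\]
It therefore suffices to prove, at one maximizer in \eqref{goal}, that
\begin{equation}\label{goal2}
\D(X)\le K\sqrt{(k+r)v}+K(k+\bar r)v.
\end{equation}

\paragraph{Case 1: $r=\min\{p,\sqrt m\}$.} Here $\bar r=r$. Choose one feasible point from each cell of Lemma \ref{net}, at diameter $R\rho$. Bernstein's inequality, a union bound and \eqref{lip} give, with the required probability and for all $1\le j\le p$,
\begin{equation}\label{rankdev}
|\D(X)|\le CK\Big(\sqrt{\frac{jp\Delta}n}+\frac{jp\Delta}n\Big)
\quad\text{for all }X\in\X\text{ of rank at most }j.
\end{equation}
Among the maximizers in \eqref{goal}, take one of largest Frobenius norm. Suppose that it has $q$ eigenvalues in $(0,a\lambda)$, with $q(q+1)/2>m$. As in \cite{Barvinok,Pataki}, there is a symmetric $H\ne0$ supported on their eigenspace with $\ip{A_i}H=0$ for all $i$. For small $t$, both $X\pm tH$ are feasible.

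Along these three points, the second difference of $-\tr P_\lambda$ is $t^2\|H\|_F^2/a$, and that of $\D$ is at least $-2Lt^2\|H\|_F^2$. Since $1/a\ge2L$, both $X\pm tH$ are maximizers. One of them has larger Frobenius norm, a contradiction. Thus $X$ has rank at most $\min\{p,k+\sqrt{2m}\}$, and \eqref{rankdev} gives \eqref{goal2}.

\paragraph{Case 2: $r<\min\{p,\sqrt m\}$.} Now $r=\min\{\eta^{-1}\sqrt{1+m/p},\eta^{-2}\}\ge1/\eta$, so $\eta>1/p$. We prove \eqref{goal2} for every $X\in\X$.

\emph{Cells.} Fix $k$. Split $X=Y+T$, where $Y$ carries the $k$ eigenvalues that are at least $a\lambda$. Then $\tr T\le p\beta$. Let $A=I/R+\sum_iA_i$. The matrix $A^{1/2}YA^{1/2}$ has rank $k$ and trace at most $p+m$. By Lemma \ref{net}, the matrices $X$ fall into at most $e^{Ckp\Delta}$ deterministic cells, on each of which this matrix varies by at most $\rho$ in nuclear norm. Fix a cell and a member $X_0=Y_0+T_0$. Throughout the cell,
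\[
|\ip{A_i}{Y-Y_0}|\le\rho\le\eta/2,\qquad\|Y-Y_0\|_F\le R\rho.
\]
Define
\[
\T=\{T'\succeq0:\ \tr T'\le2p\beta,\ \ l_i-\eta\le\ip{A_i}{Y_0+T'}\le u_i+\eta\ \ (i\le m)\}.
\]
For every $X$ in the cell, $T$ belongs to $\T$, with slack $\eta/2$ in the last $m$ constraints. Also $(X^\circ+Y_0+T')/2\in\X$ for every $T'\in\T$.

\emph{Linearization.} Let $G(z)=\nabla\xi(X^*,z)$, which is centered, and let $\bar G$ be its sample mean. For $B\in\mathcal B$ and positive semidefinite $T',T''$ of trace at most $2p\beta$,
\begin{equation}\label{taylor}
|\xi(B+T',z)-\xi(B+T'',z)-\ip{G(z)}{T'-T''}|\le2L\cdot2R\sqrt p\cdot4p\beta\le K/n.
\end{equation}
Apply this with $B=(X^\circ+Y_0)/2$ and with $T'/2,T''/2$. Assumption \ref{a3} gives
\begin{equation}\label{increments}
\|\ip{G(Z)}{T'-T''}\|_{\psi_1}\le CK\qquad(T',T''\in\T).
\end{equation}
Applying \eqref{taylor} with $B=Y_0$ and using \eqref{lip} gives, throughout the cell,
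\begin{equation}\label{cell}
\D(X)\le\D(X_0)+\ip{\bar G}{T-T_0}+2K/n.
\end{equation}

\emph{Rank reduction.} For each such $T$ there is $T'\in\T$ of rank at most $C\Delta\bar r$ with $\ip{\bar G}{T'}\ge\ip{\bar G}T$. Rank $p$ is trivial. For rank $\sqrt{2m+2}$, maximize over the positive semidefinite matrices with the same trace and constraint values as $T$, and take an extreme point \cite{Pataki}.

For rank $q=\lceil C\Delta/\eta^2\rceil$, we use Gaussian rounding \cite{NRT,SYZ} with the sign argument of \cite{HLNZ}. Let $T'=q^{-1}\sum_{j\le q}x_jx_j^\top$ with independent $x_j\sim N(0,T)$. Since $\ip{A_i}T\le1$, Bernstein's inequality gives $T'\in\T$ with probability at least $0.99$. The centered Gaussian quadratic form $\zeta=\ip{\bar G}{T'-T}$ satisfies $\E\zeta^4\le15(\E\zeta^2)^2$. Unless $\zeta=0$, H\"older's inequality yields
\[
\mathbb P(\zeta\ge0)\ge\frac{(\E|\zeta|)^2}{4\E\zeta^2}\ge\frac1{60}.
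\]
The two events therefore intersect.

\emph{Chaining.} By Lemma \ref{net}, the elements of $\T$ of rank at most $C\Delta\bar r$ have an $R\rho$-net inside $\T$ whose cardinality has logarithm at most $h=Cp\bar r\Delta^2$. Passing to this net costs $K/n$, by \eqref{lip}.

Divide the trace constraint of $\T$ by $2p\beta$ and give it the lower bound $-1$. Divide the other constraints by $2$. The resulting $m+1$ constraints on $T'$ have upper bounds at most $1$ and slack $\eta/2$ at $T_0$. By \eqref{increments}, Proposition \ref{width} applies to the Gaussian matrix with the covariance of $G(Z)/(CK)$. Sudakov's inequality \cite{LedT} then shows that any $\delta K$-separated subset in $L_2$ of the functions $\ip{G(\cdot)}{T'-T_0}$, $T'\in\T$, has at most $\exp(C\Delta^Cpr/\delta^2)$ members.

Apply Lemma \ref{chain} to the net, and Bernstein's inequality to $\D(X_0)$, with $t=C(k+1)p\Delta$. A union bound over the cells and over $k$, combined with \eqref{cell}, proves \eqref{goal2}.\qed

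\subsection{Proofs of Corollaries \ref{cor1} and \ref{cor2}}
For Corollary \ref{cor1}, the hypotheses imply $a\lambda\le R$ and $a\lambda^2\ge4Kv$. As in \cite{LHL}, the inequality $P_\lambda(x)\le\lambda x$ and \eqref{warm} give
\[
\mathcal F_{n,\lambda}(X)\le\mathcal F_n(X^*)+\lambda\tr X^*\le\mathcal F_n(X^*)+2\lambda sR.
\]
Apply Theorem \ref{upper} with $\eta=0$ and $\Gamma=2\lambda sR$.

For Corollary \ref{cor2}, the condition $sv\le1$ gives $a\lambda^2\ge4Kv$. Also $a=\beta^2/(4K\sqrt{v/s})\le1/(2L)$, because $\beta^2\le K/(Ln^2)$ and $v/s\ge1/n$. Apply Theorem \ref{upper} with
\[
\Gamma=\tr P_\lambda(X^*)\le sa\lambda^2/2+\lambda\tau\le6K\sqrt{sv}.
\]
The gap never exceeds $MR\sqrt p$, so the exceptional event contributes at most $K/n$ to its expectation.\qed

\subsection{Auxiliary results}

\begin{proposition}\label{example}
Let $r\ge8$. There are integers $k\le d$ with $k\ge r/8$ and $d\ge p/4$ such that the following holds for every $0<\gamma\le R/(2p)$. Distinguish two coordinates $e_0,e_w$ and two further diagonal blocks $X_{11},X_{22}$ of sizes $k,d$. Call the principal submatrix on $e_w$ and these two blocks the \emph{small block}. There is a set $\X$ with at most $m$ constraints and margin $\eta$ such that:
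\begin{enumerate}
\item[(a)] One constraint is $X_{00}\le R/2$. The others involve only the small block and are satisfied by $\gamma e_we_w^\top$.
\item[(b)] On $\X$ we have $X_{ww}\le\gamma$, $\tr X_{11}\le\gamma k$ and $\tr X_{22}\le\gamma d$.
\item[(c)] The map $\mathcal V(X)=X_{12}/(3\gamma\sqrt d)$ satisfies $\|\mathcal V(X)\|_F\le1$ on $\X$. For a standard Gaussian matrix $g$, we have $\E\max_\X\ip g{\mathcal V(X)}\ge\sqrt{kd}/6$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $k=\lfloor r/4\rfloor$ and $J=\max\{1,\lceil\eta^2k^2\rceil\}$. Since $\eta^2k\le1$, we have $J\le k$, $\eta^2J\le1$ and $\eta k\le\sqrt J$. Let $d$ be the largest multiple of $J$ not exceeding $p/2$. Then $k\le p/4\le d$ and $2+k+d\le p$.

Write $w=X_{ww}/\gamma$, $U=X_{11}/\gamma$, $Y=X_{22}/\gamma$ and $V=X_{12}/\gamma$. Impose $-1\le2X_{00}/R\le1$ and
\begin{equation}\label{iso}
1-2\eta\le w+x^\top Ux\le1\qquad\text{for }x=e_i\text{ and }x=(e_i+e_j)/\sqrt2,\ i<j.
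\end{equation}
If $J\ge2$, impose the same constraints on each of the $d/J$ consecutive diagonal $J$-by-$J$ blocks $Y_l$ of $Y$. If $J=1$, impose instead $1-2\eta\le w+\tr Y/d\le1$. The matrix $(1-\eta)\gamma e_we_w^\top$ witnesses the margin, and (a) and (b) are immediate.

There are at most $k^2\le m/16$ constraints in \eqref{iso}. If $J\ge2$, then $1<\eta^2k^2\le(1+m/p)/16$. Hence $m>p$ and $J\le2\eta^2k^2\le m/(4p)$, so $Y$ carries at most $dJ\le m/8$ constraints. Since $m\ge64$, the total is at most $m$.

Put $t=1-w\in[0,1]$. By \eqref{iso}, every entry of $U-tI$ is at most $2\eta$ in absolute value, so $\|U-tI\|_F\le2\eta k$. If $J\ge2$, likewise $\|Y_l\|_F\le\sqrt J+2\eta J\le3\sqrt J$. Writing $Y=B^\top B$ and splitting $B$ into column blocks $B_l$ gives
\[
\|Y\|_F=\Big\|\sum_lB_lB_l^\top\Big\|_F\le\sum_l\|Y_l\|_F\le3d/\sqrt J.
\]
The same bound holds for $J=1$, because $\tr Y\le d$. A Gram factorization of $X$ and von Neumann's trace inequality now yield
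\[
\|V\|_F^2\le\sum_{j\le k}\sigma_j(U)\sigma_j(Y)\le t\tr Y+\|U-tI\|_F\|Y\|_F\le7d.
\]

Conversely, let $V$ have $k$-by-$J$ blocks $V_l$ with $\|V_l\|\le1$. The choices $w=0$, $U=I$ and $Y=V^\top V+\operatorname{diag}(I-V_l^\top V_l)$ give a feasible point. By Lemma \ref{gauss}(a), the expected maximum in (c) is at least
\[
\frac dJ\cdot\frac{J\sqrt{k/3}}{3\sqrt d}\ge\frac{\sqrt{kd}}6.\qedhere
\]
\end{proof}

\begin{proposition}\label{width}
Let $\T=\{T\succeq0:l_i\le\ip{A_i}T\le u_i,\ i\le m\}$ be compact, with $A_i\succeq0$ and $u_i\le1$. Suppose that some $T^\circ\succeq0$ satisfies all $2m$ inequalities with slack $\eta\in(0,1]$. Let $G$ be a centered Gaussian symmetric matrix with $\E\ip G{T-T'}^2\le1$ for all $T,T'\in\T$. Then, with $\ell=\ln(3pm/\eta)$,
\[
\Big(\E\max_{T\in\T}\ip GT\Big)^2\le C\ell^Cp\,\min\Big\{\frac{\sqrt{1+m/p}}\eta,\ \frac1{\eta^2}\Big\}.
\]
\end{proposition}
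\begin{proof}
Write $G=\sum_{b\le N}g_bG_b$, where $N\le p^2$, the $G_b$ are symmetric, and $g$ is standard Gaussian. For $z\in\R^N$ put $G[z]=\sum_bz_bG_b$, and for a subspace $Q\subseteq\R^N$ put $G_Q=G[\Pi_Qg]$. Let $\mathcal G(H)=(\ip{G_b}H)_{b\le N}$. The hypothesis says that $\mathcal G(\T)$ has diameter at most $1$.

\emph{Normalization.} Let $\hat T$ be a measurable maximizer of $\ip GT$. For small $\varepsilon>0$, the matrix $(\E\hat T+T^\circ+\varepsilon I)/2$ is positive definite and belongs to $\T$. A congruence, applied dually to $G$ and the $A_i$, turns it into the identity. We may thus assume
\[
I\in\T,\qquad\tr A_i\le1,\qquad\E\hat T\preceq2I.
\]
If $Y\succeq0$ and $\max_i\ip{A_i}Y\le\eta$, then $T^\circ+Y\in\T$. Consequently,
\begin{equation}\label{packing}
\|\mathcal G(Y)\|\le\eta^{-1}\max_i\ip{A_i}Y\qquad(Y\succeq0).
\end{equation}
For a standard Gaussian vector $x$ we have $\|x^\top A_ix\|_{\psi_1}\le C$, and hence
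\begin{equation}\label{crude}
2\E\|G\|_F^2\le\E\|\mathcal G(xx^\top)\|^2\le C\ell^2/\eta^2.
\end{equation}

\emph{A gauge.} For $Y\succeq0$, let $\nu(Y)=\inf\{t>0:Y\preceq tT\text{ for some }T\in\T\}$. This function is finite, monotone and sublinear, so $V\mapsto\nu(VV^\top)$ is convex. We need two further properties. First,
\begin{equation}\label{cross}
\ip{A_i}{UV^\top}=0\ \ (i\le m)\quad\Longrightarrow\quad\|\mathcal G(UV^\top)\|^2\le\nu(UU^\top)\,\nu(VV^\top).
\end{equation}
Indeed, if $UU^\top\preceq T_1$ and $VV^\top\preceq T_2$ with $T_1,T_2\in\T$, then both matrices $\frac12(T_1+T_2\pm(UV^\top+VU^\top))$ belong to $\T$. Rescaling $U$ and $V$ gives \eqref{cross}. Second, for every symmetric $H$,
\begin{equation}\label{repair}
\nu(Y)\le\|H\|+\eta^{-1}\max_i|\ip{A_i}{Y-H}|.
\end{equation}
To see this, take any $e>\max_i|\ip{A_i}{Y-H}|$. The matrix $Y+(\|H\|I-H)+(e/\eta)T^\circ$ dominates $Y$ and belongs to $(\|H\|+e/\eta)\T$.

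\emph{Claim.} Let $S(E,Q)=\E\|G_Q\Pi_E\|_F^2$. There is $m_1\le Cm\ell^2$ such that, for each integer $1\le J\le\eta^{-2}$, some subspaces $E\subseteq\R^p$ and $Q\subseteq\R^N$ satisfy
\begin{equation}\label{claim}
J\codim E+\codim Q\le m_1,\qquad S(E,Q)\le C\ell^2\sqrt J/\eta.
\end{equation}

\emph{Choice of the subspaces.} Let $\Lambda_E$ be the Gram matrix of the $m$ matrices $\Pi_EA_i\Pi_E$. Put $\delta=\eta/\sqrt m$ and $m_0=C_0m\ell$, where $C_0$ is a large universal constant. Choose $(E,Q)$ to minimize
\[
\ln\det(I+\delta^{-2}\Lambda_E)+m_0\ln(1+S(E,Q))+J\codim E+\codim Q.
\]
The minimum exists by compactness of the Grassmannians. All four terms are nonnegative. At the full spaces their sum is at most $Cm\ell^2$, by $\|A_i\|_F\le1$ and \eqref{crude}. This gives the first part of \eqref{claim}. Write $S=S(E,Q)$, and assume $S>1$, since otherwise the claim is proved. Define
\[
B_i=\sum_j\big[(\delta^2I+\Lambda_E)^{-1/2}\big]_{ij}\,\Pi_EA_j\Pi_E.
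\]
The Gram matrix of the $B_i$ is at most $I$.

Let $x\in E$ be a unit vector and let $E'=E\cap x^\perp$. By concavity of $\ln\det$, replacing $E$ by $E'$ lowers the first term by at least
\[
\sum_i\big(\|B_i\|_F^2-\|\Pi_{E'}B_i\Pi_{E'}\|_F^2\big)\ge\sum_i\|B_ix\|^2.
\]
It lowers the second term by at least $m_0\E\|G_Qx\|^2/(1+S)$. Similarly, removing a unit vector $z$ from $Q$ lowers the second term by at least $m_0\|G[z]\Pi_E\|_F^2/(1+S)$. Minimality gives, for all unit vectors $x\in E$ and $z\in Q$,
\begin{equation}\label{flat}
\sum_iB_i^2\preceq JI,\qquad
\E\|G_Qx\|^2\le\frac{J(1+S)}{m_0},\qquad
\|G[z]\Pi_E\|_F^2\le\frac{1+S}{m_0}.
\end{equation}

\emph{The factor $V$.} Let $V$ have $J$ independent $N(0,\Pi_E)$ columns. Put
\[
\Xi=VV^\top-J\Pi_E,\qquad H=J\Pi_E+\sum_i\ip{B_i}\Xi B_i.
\]
The vector $\zeta=(\ip{A_i}\Xi)_i$ is centered with covariance $2J\Lambda_E$. The vector $(\ip{A_i}{VV^\top-H})_i$ equals $\delta^2(\delta^2I+\Lambda_E)^{-1}\zeta$, so its expected squared norm is at most $Jm\delta^2/2=J\eta^2/2$.

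If $V'$ is an independent copy of $V$, then $VV^\top-V'V'^\top=V_1V_2^\top+V_2V_1^\top$, where $V_{1,2}=(V\pm V')/\sqrt2$ are again independent copies. By Jensen's inequality,
\[
\E\|H\|\le J+2\E\Big\|\sum_i\ip{B_iV_2}{V_1}B_i\Big\|.
\]
Let $\mathcal W$ be the random operator $y\mapsto\sum_iy_iB_iV_2$. We have $\E\mathcal W^\top\mathcal W\preceq JI$ by the Gram bound, and $\E\mathcal W\mathcal W^\top\preceq JI$ by \eqref{flat}. Lemma \ref{gauss}(b) gives $\E\|\mathcal W\|^2\le C\ell J$. Conditionally on $V_2$, the sum above is a Gaussian matrix whose coefficients have covariance $\mathcal W^\top\mathcal W$. Its expected square is therefore at most $J\|\mathcal W\|^2I$. A second use of the lemma gives $\E\|H\|\le C\ell J$. By \eqref{repair},
\begin{equation}\label{vbound}
\E\,\nu(VV^\top)\le C\ell J.
\end{equation}

\emph{The factor $U$.} Let $U$ be a standard Gaussian $p$-by-$J$ matrix. Applying \eqref{repair} with $H=JI$, and then Bernstein's inequality, gives
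\[
\E\,\nu(UU^\top)\le J+C\ell\sqrt J/\eta\le C\ell\sqrt J/\eta.
\]
Let $E^J$ be the space of $p$-by-$J$ matrices with columns in $E$. Define $\mathcal L_U:E^J\to Q$ by $\mathcal L_UW=\Pi_Q\mathcal G(UW^\top)$. This is a centered Gaussian operator. For $W\in E^J$ and $z\in Q$,
\[
\E\|\mathcal L_UW\|^2=\E\|G_QW\|_F^2,\qquad
\E\|\mathcal L_U^\top z\|_F^2=J\|G[z]\Pi_E\|_F^2,\qquad
\E\|\mathcal L_U\|_F^2=JS.
\]
By \eqref{flat} and Lemma \ref{gauss}(b), $\E\|\mathcal L_U\|^2\le C\ell J(1+S)/m_0$. The variable $\|\mathcal L_U\|_F^2$ is a nonnegative Gaussian quadratic form, so its second moment is at most $3(JS)^2$. By the Paley--Zygmund inequality, it is at least $JS/2$ with probability at least $1/12$. Two applications of Markov's inequality, each at level $1/30$, show that for large $C_0$ some fixed $U$ satisfies
\[
\|\mathcal L_U\|_F^2\ge\frac{JS}2,\qquad m\|\mathcal L_U\|^2\le\frac{J(1+S)}4,\qquad\nu(UU^\top)\le\frac{C\ell\sqrt J}\eta.
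\]
Let $\tilde V$ be the orthogonal projection of $V$ onto $\{W\in E^J:\ip{A_i}{UW^\top}=0,\ i\le m\}$. This subspace has codimension at most $m$, and $\tilde V=\E[V\mid\tilde V]$. By \eqref{cross}, Jensen's inequality and \eqref{vbound},
\[
\frac{J(S-1)}4\le\|\mathcal L_U\|_F^2-m\|\mathcal L_U\|^2\le\E\|\mathcal L_U\tilde V\|^2
\le\nu(UU^\top)\,\E\,\nu(VV^\top)\le\frac{C\ell^2J^{3/2}}\eta.
\]
This proves the claim.

\emph{Combining the scales.} Let $j_0$ be the least nonnegative integer with $2^{j_0}\ge\eta^{-2}$. For $j<j_0$, take $(E_j,Q_j)$ from the claim with $J=2^j$. For $j=j_0$, take the full spaces and use \eqref{crude}. Put
\[
b_j=2^{j/2}/\eta,\qquad Q=\bigcap_{j\le j_0}Q_j,\qquad D=\sum_{j\le j_0}\Pi_{E_j}/b_j.
\]
Then $\codim Q\le Cm\ell^3$ and $\E\tr(G_QDG_Q)\le C\ell^3$. At most $\codim E_j$ eigenvalues of $D^{-1}$ exceed $b_j$. Hence
\[
\Theta:=\tr D^{-1}\le pb_0+\sum_{j<j_0}\min\{p,m_12^{-j}\}\,b_{j+1}\le\frac{p+j_0\sqrt{2pm_1}}\eta.
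\]
Let $\Omega=D^{-1}/\Theta+\E[G_QDG_Q]$. Then $\tr\Omega\le C\ell^3$ and $\Omega^{-1}\preceq\Theta D$, so
\[
\E\big(\Omega^{-1/2}G_Q\Omega^{-1/2}\big)^2\preceq\Theta I.
\]
By Lemma \ref{gauss}(b), $G_Q\preceq C\sqrt{\ell\Theta}\,\Omega$ except with probability $(\eta/p)^2$. By \eqref{packing}, we always have $\ip{G_Q}{\hat T}\le\|g\|/\eta$, so the exceptional event contributes at most $1$ to the expectation. Since $\E\hat T\preceq2I$,
\[
\E\ip{G_Q}{\hat T}\le C\ell^3\sqrt{\ell\Theta}+1.
\]
The discarded noise satisfies
\[
\E\ip{G-G_Q}{\hat T}=\E\ip{G-G_Q}{\hat T-I}\le\sqrt{\codim Q}.
\]
The squared width is therefore at most $C\ell^C(m+\sqrt{p(p+m)}/\eta)$. If $m\le p/\eta^2$, the second term dominates and the proposition follows. If $m>p/\eta^2$, repeat the last argument with $Q=\R^N$ and $D=\eta^2I$. By \eqref{crude}, it gives $C\ell^Cp/\eta^2$.
\end{proof}

\subsection{Useful Lemmata}

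\begin{lemma}\label{bayes}
Let $\mathcal V$ be a linear map into $\R^N$ with $\|\mathcal V(X)\|\le1$ on $\X$. Suppose that $\E\max_\X\ip g{\mathcal V(X)}\ge\alpha\sqrt N$ for a standard Gaussian $g$, where $\alpha>0$. Let $f(X,Z)=-\frac K2\ip Z{\mathcal V(X)}$ with $Z\sim N(\mu,I)$. Then Assumption \ref{a3} holds, and every estimator $\hat X\in\X$ has expected gap at least $\frac{K\alpha^2}{16}\sqrt{N/n}$ for some $\mu$ with $\|\mu\|\le4\sqrt{N/n}$.
\end{lemma}
\begin{proof}
A standard normal variable has $\psi_1$ norm at most $2$, which gives Assumption \ref{a3}. Draw $\mu\sim N(0,\delta^2I)$ with $\delta=\alpha/(2\sqrt n)$. Then $\E\max_\X\ip\mu{\mathcal V(X)}\ge\alpha\delta\sqrt N$, whereas
\[
\E\ip\mu{\mathcal V(\hat X)}\le\E\big\|\E[\mu\mid Z_1,\dots,Z_n]\big\|\le\delta^2\sqrt{nN}=\alpha\delta\sqrt N/2.
\]
The average gap is thus at least $K\alpha\delta\sqrt N/4$. The gap is at most $K\|\mu\|$, so the event $\|\mu\|>8\delta\sqrt N/\alpha$ contributes at most half of this amount.
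\end{proof}

\begin{lemma}\label{gauss}
(a) A standard Gaussian $k$-by-$J$ matrix $g$ with $J\le k$ satisfies $\E\|g\|_*\ge J\sqrt{k/3}$.

(b) Let $W$ be a centered Gaussian $d_1$-by-$d_2$ matrix with $\|\E WW^\top\|\le\varsigma^2$ and $\|\E W^\top W\|\le\varsigma^2$. Then $\mathbb P(\|W\|\ge t)\le(d_1+d_2)e^{-t^2/(2\varsigma^2)}$ and $\E\|W\|^2\le C\varsigma^2\ln(d_1+d_2)$.
\end{lemma}
\begin{proof}
H\"older's inequality gives $(\E\|g\|_F^2)^3\le(\E\|g\|_*)^2\,\E\tr(g^\top g)^2$, and the last factor equals $kJ(k+J+1)\le3k^2J$. This proves (a). The tail bound in (b) is Tropp's inequality for Gaussian series \cite{Tropp}. Integrating it gives the moment bound.
\end{proof}

\begin{lemma}\label{net}
Any set of positive semidefinite $p$-by-$p$ matrices of rank at most $j$ and trace at most $b$ can be partitioned into at most $(1+Cb/\rho)^{jp}$ cells of nuclear-norm diameter at most $\rho$.
\end{lemma}
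\begin{proof}
Write each matrix as $BB^\top$ with $B\in\R^{p\times j}$ and $\|B\|_F\le\sqrt b$. Cover this Euclidean ball by the volume argument, and use $\|BB^\top-B'B'^\top\|_*\le2\sqrt b\,\|B-B'\|_F$.
\end{proof}

\begin{lemma}\label{chain}
Let $\Phi$ consist of at most $e^h$ centered functions of $Z$, each with $\psi_1$ norm at most $K$, where $h\ge3$. Suppose that for every $\delta\in(0,1]$, each $\delta K$-separated subset of $\Phi$ in $L_2$ has at most $e^{w/\delta^2}$ members. For $t\ge\ln h$, with probability at least $1-e^{-t}$,
\[
\max_{\phi\in\Phi}\Big|\frac1n\sum_i\phi(Z_i)\Big|\le CK(\ln h)^2\Big(\sqrt{\frac{w+t}n}+\frac{h+t}n\Big).
\]
\end{lemma}
\begin{proof}
Let $\phi$ be centered, with $\|\phi\|_{\psi_1}\le2K$ and $\|\phi\|_{L_2}\le C\delta K$. Put $b=CK\ln(2/\delta)$. Splitting at $|\phi|=b$ and applying the Cauchy--Schwarz inequality to the upper part gives $\E|\phi|^j\le Cj!\,\delta^2K^2b^{j-2}$ for $j\ge2$. By Bernstein's inequality, except with probability $2e^{-u}$, the sample mean of $\phi$ is at most
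\[
CK\big(\delta\sqrt{u/n}+\ln(2/\delta)\,u/n\big)
\]
in absolute value. Chain through maximal separated subsets at the scales $\delta=1,\frac12,\frac14,\dots$, stopping at the first scale below $h^{-1/2}$, and then link to $\Phi$ itself. There are at most $C\ln h$ levels. At scale $\delta$, including the last link, the logarithm of the number of links is at most $C\min\{(w+1)/\delta^2,h\}$. Take $u$ equal to this quantity plus $Ct$, and sum over the levels.
\end{proof}

\end{document}
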